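\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Lv}{\mathcal{L}}
\title{Hierarchical Learning Automata Without Any Feedback Below the Root:
Reproducing the Broadcast Hierarchy From Traffic Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a hierarchy of learning automata the environment response is normally
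broadcast along the active path. Armstrong showed that, for
sign-separating update rules, one other bit can take its place, namely
the sign of the change in the child's action probability. This paper
removes both the bit and the restriction to those rules. A child receives
no evaluation at all, and sees only which requests reach it. For every
update rule and binary responses, the child can still decode the response
exactly at every depth, and the hierarchy retraces the broadcast sample
path at half speed. The factor two is optimal among fixed schedules when
contexts are private. When contexts and rules are public and the selectors
share a random seed, no speed is lost. The broadcast hierarchy is then
reproduced round for round, for all time and with probability one, for
arbitrary responses, provided each step is at most a constant times the
square of the smallest leaf probability. The square is optimal on every
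tree. The result covers reward-inaction, reward-penalty and pursuit rules,
either with barriers and a small fixed step or unmodified with small
harmonic steps. Its proof rests on a code that carries a bit through the
traffic with zero error and bounded delay, and leaves the law of the
traffic unchanged.
\end{abstract}

\noindent\textbf{Keywords:} Common randomness, exact simulation,
hierarchical learning automata, implicit communication, pursuit
algorithms, reinforcement learning.

\section{Introduction}
\label{sec:intro}

Consider a provider that receives requests from a platform and passes each
one to a supplier of its own. The platform scores the results and keeps
the scores. It also keeps its routing table to itself, so the provider is
never told whether its allocation went up or down. Requests arrive in some
rounds and not in others, and that is all the provider sees. It would
nevertheless like to choose among its suppliers as if it had seen every
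score.

The classical model of such a system is the automaton hierarchy of
Thathachar and Ramakrishnan~\cite{TR81}, in which the response reaches
every active automaton. Armstrong~\cite{Armstrong} showed that the
broadcast can be replaced. Call a rule \emph{sign-separating} if the
selected action gains probability exactly when it is rewarded. Under such
rules an active child that is told the sign of the change in its share
recovers the response~\cite[Theorem~5]{Armstrong}, and the hierarchy has
the same sample paths as the broadcast
hierarchy~\cite[Proposition~9]{Armstrong}.

That protocol still moves one noiseless bit to every active child in every
round, and the provider above has no such bit. The analysis
in~\cite{Armstrong} also excludes non-binary responses. It leaves open
both the case of a noisy sign and the case of estimator and pursuit rules,
which are not sign-separating.

This paper shows that the bit can be dropped. A parent already decides
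where each request goes, and those decisions can carry what the lower
levels need. This is easy to arrange if some rounds are set aside for the
purpose. The main result is that it can be done with no such rounds. Every
request is routed with exactly the probabilities that the broadcast
hierarchy would use, although those probabilities depend on responses that
only the root has seen.

\subsection{Contributions}

\begin{enumerate}
\item \textbf{Exact decoding with no feedback bit.} For every update rule
and any private contexts, each active selector recovers a binary response
from its own traffic, and the broadcast sample path is retraced at half
speed (Theorem~\ref{thm:echo}). If the shares are sufficiently spread and
a seed is shared, the same holds at full speed
(Proposition~\ref{prop:spread}).

\item \textbf{Pathwise equivalence at full speed.} With public contexts and
rules, traffic alone reproduces the broadcast hierarchy round for round
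whenever the step $\eta_t$ and the smallest leaf probability
$\varepsilon_t$ satisfy $\eta_t\le\varepsilon_t^2/\Gamma$
(Theorem~\ref{thm:main}). The constant $\Gamma$ depends only on the tree
and the number of contexts. One child may hold almost all of the traffic,
and the response may be real-valued. The classical rules are treated in
Corollary~\ref{cor:classical}.

\item \textbf{Matching limits.} The exponent two in the step condition is
optimal on every tree (Theorem~\ref{thm:steplower}). With a private
context, full speed can fail once a share exceeds $1/2$, and the factor two
in Theorem~\ref{thm:echo} is optimal (Theorem~\ref{thm:speedlower}). Full
speed also needs the shared seed (Proposition~\ref{prop:seed}).
\end{enumerate}

\subsection{What is not claimed}

The parents cooperate. As in~\cite{Armstrong} the operator imposes the
protocol, but here it also governs how selections are drawn. In
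Theorem~\ref{thm:main} the root computes the weights of the lower
selectors, so opacity is given up. Theorem~\ref{thm:speedlower} shows that
it cannot be kept in general. The constant $\Gamma$ is large and has not
been optimised, and no experiments are reported.
Theorems~\ref{thm:steplower} and~\ref{thm:speedlower} are worst-case
statements over update rules.

\section{Related Work}
\label{sec:related}

\subsection{Hierarchies of automata}
Thathachar and Phansalkar~\cite{TP95} derived the small-step ODE of
reward-inaction hierarchies. Yazidi et al.~\cite{Yazidi20} analysed a
hierarchy of pursuit automata, and Hou~\cite{Hou24} studied regret in trees
with end-to-end bandit feedback. These works make the outcome available
along the active path. The closest result to ours is
Armstrong's~\cite{Armstrong}, from which we take the model and the goal of
pathwise equivalence. Table~\ref{tab:compare} compares the protocols.

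\begin{table}[t]
\caption{Protocols that reproduce the broadcast hierarchy exactly. Bits are
feedback bits per active child and round. Rounds are per update.}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{@{}lccllcc@{}}
\toprule
Protocol & Bits & Rounds & Rules & Response & Opacity & Seed\\
\midrule
Armstrong~\cite{Armstrong} & 1 & 1 & sign-separating & binary & yes & no\\
\midrule
Theorem~\ref{thm:echo} & \textbf{0} & $1+q$ & all & $q$ bits & yes & no\\
Proposition~\ref{prop:spread} & \textbf{0} & 1 & all with spread shares & binary & yes & yes\\
Theorem~\ref{thm:main} & \textbf{0} & 1 & all with $\eta_t\le\varepsilon_t^2/\Gamma$ & arbitrary & no & yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Communication through actions}
The idea that actions can double as messages is well established. Gossner,
Hern\'andez and Neyman~\cite{GHN06} and Cuff and Zhao~\cite{CuffZhao}
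determine the long-run empirical distributions that it can attain.
Boursier and Perchet~\cite{BP19} reserve rounds of a multiplayer bandit for
signalling. Our half-speed protocol is an elementary scheme of that kind,
with the win-stay, lose-shift rule of Robbins~\cite{Robbins52} as its
signal.

\subsection{Distribution-preserving codes}
Perfectly secure steganography hides a message in a sample of prescribed
law~\cite{WangMoulin,deWitt23}. Sampling subject to a keyed bit matching
the message, as in Proposition~\ref{prop:spread}, is the method of Hopper,
Langford and von Ahn~\cite{HLvA02}. Chen and G\"und\"uz~\cite{ChenGunduz}
use common randomness to embed a message in a stationary policy without
changing its action law, with an error probability that vanishes as the
block grows. We need zero error within a block of known length, while the
prescribed law changes adaptively and the receivers themselves generate
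part of the sample.

\subsection{Remote sampling}
Harsha et al.~\cite{Harsha10} let a receiver sample from a distribution
known only to a sender, by rejection sampling from shared candidates. Kobus
and G\"und\"uz~\cite{KobusGunduz} apply remote sampling to a controller
that alone observes rewards, with actors that keep an estimate of its
policy. Lemma~\ref{lem:steer} borrows the shared candidates and the running
estimate. Those schemes transmit the index of a candidate, whereas here no
message is sent and a rejected request must still be served.

\section{System Model}
\label{sec:model}

\subsection{The broadcast hierarchy}

A hierarchy is a finite rooted tree. Its internal nodes are
\emph{selectors}, each with at least two children. Write $\Lv$ for the set
of leaves and $\Lv_v$ for the leaves of the subtree rooted at $v$. There
are $L=|\Lv|$ leaves, $S\ge1$ non-root selectors, and at most $D$ selectors
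on any root-to-leaf path. In particular $L\ge3$. For a function $f$ and a
set $B$ we write $f(B)=\sum_{i\in B}f(i)$.

Inputs $x_1,x_2,\ldots$ are independent and identically distributed.
Selector $v$ reads a context $\kappa_v(x_t)$ from a finite set, and holds a
weight vector over its children for each context. Starting at the root,
each selector that receives the request draws a child from the current
vector. Any exploration is counted as part of the weights. The request
ends at a leaf $\ell_t$, and the response $o_t$ is drawn from a law that
depends on $(x_t,\ell_t)$. Put $A_{v,t}=\mathbf 1[\ell_t\in\Lv_v]$, and
call $v$ \emph{active} if $A_{v,t}=1$.

In the \emph{broadcast hierarchy} each active selector then updates its
state, and the others keep theirs. An \emph{update rule} is any
deterministic map from the state, the round number, the context, the
selected child and the response to a new state. The state contains the
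weights and may contain anything else, such as reward estimates. The
\emph{record} is the sequence $(x_t,\ell_t,o_t)_{t\ge1}$. Together with the
fixed initial states it determines all weights at all times.

\subsection{Information constraints}

We delete the sign observation, which is condition C4
of~\cite{Armstrong}, and put no feedback in its place.

\begin{definition}[Traffic-only protocol]\label{def:traffic}
In a \emph{traffic-only protocol} the choice of selector $v$ in round $t$
is a function of its private coins, its own contexts so far, and its own
activity $A_{v,1},\ldots,A_{v,t}$. The root may also use
$o_1,\ldots,o_{t-1}$. In a \emph{seeded} protocol all selectors may in
addition read a shared sequence of independent uniform variates. The seed,
the coins of the different selectors and the environment's variates are
mutually independent.
\end{definition}

We say that a protocol \emph{keeps opacity} if no selector needs the rule,
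state or contexts of another.

\begin{definition}[Reproduction]\label{def:reproduce}
A \emph{schedule} is a deterministic sequence $t_1<t_2<\cdots$. A protocol
\emph{reproduces} the broadcast hierarchy on this schedule if
$(x_{t_j},\ell_{t_j},o_{t_j})_{j\ge1}$ has the law of the broadcast record.
It runs at \emph{full speed} if $t_j=j$.
\end{definition}

Equivalently, the two systems can be placed on one probability space so
that, with probability one, their paths, responses and weights agree at
every update.

\section{Exact Decoding From Traffic}
\label{sec:decoding}

\begin{definition}[Echo protocol]\label{def:echo}
Let the response be a string of $q$ bits, and fix a schedule with
$t_{j+1}>t_j+q$.
\begin{enumerate}
\item In round $t_j$ the selectors draw from their weights.
\item In round $t_j+i$, for $1\le i\le q$, the root repeats its choice of
round $t_j$ if bit $i$ of $o_{t_j}$ is $1$, and picks another child if it
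is $0$. A non-root selector that was active in round $t_j$ repeats its
choice whenever it is invoked.
\item After round $t_j+q$, each selector that was active in round $t_j$
applies its rule to the context and choice of that round, with round
number $j$. The root uses $o_{t_j}$ as the response, and any other selector
$v$ uses $(A_{v,t_j+1},\ldots,A_{v,t_j+q})$.
\end{enumerate}
All other selections are drawn from the weights and cause no update.
\end{definition}

\begin{theorem}[Exact decoding for every rule]\label{thm:echo}
For all update rules and context maps, every selector active in round
$t_j$ of the echo protocol updates with $o_{t_j}$. The protocol reproduces
the broadcast hierarchy on the schedule, keeps opacity and uses no seed.
For binary responses one may take $t_j=2j-1$.
\end{theorem}

\begin{proof}
If bit $i$ is $1$, induction on depth shows that round $t_j+i$ repeats the
whole path of round $t_j$. If it is $0$, the request enters a different
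subtree of the root and meets no non-root node of that path. So
$A_{v,t_j+i}$ equals bit $i$ for every non-root $v$ on the path.

Give round $j$ of the broadcast run the input, selection variates and
response variate of round $t_j$ of the protocol run. If the states agree
before these rounds, the paths and responses agree. The same selectors then
make the same updates, and induction on $j$ finishes the proof.
\end{proof}

Every theorem about the sequence of broadcast weight vectors therefore
transfers, including those for estimator and pursuit rules of the local
form above. Echo rounds are not routed by the weights, but a schedule with
$t_j/j\to\infty$ makes their density zero. They can be avoided altogether
if each selector serves enough of its traffic at leaf children.

\begin{proposition}[Spread shares]\label{prop:spread}
Let responses be binary. Suppose that every weight vector $w$ that a
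selector can reach satisfies
\begin{equation}\label{eq:spread}
w(I)\le1-2^{-|I|}
\end{equation}
for every set $I$ of its children that contains no leaf. Then a seeded
traffic-only protocol reproduces the broadcast hierarchy at full speed and
keeps opacity.
\end{proposition}

\begin{proof}
For each non-root selector $u$ and round $t$ the seed supplies a fair bit
$g_{u,t}$. Let $b_{u,t}$ be the response in the last round before $t$ in
which $u$ was active, or $0$ if there is none. Call $u$ \emph{eligible} if
$g_{u,t}=b_{u,t}$, and call every leaf eligible. Parents will pick only
eligible children. An invoked selector $u$ can then read $b_{u,t}$ from the
seed and make its postponed update before it chooses. At that point it
knows the responses of all its earlier active rounds, so it knows the set
$E$ of its own eligible children.

Given the past, the input and the path so far, $E$ contains each non-leaf
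child independently with probability $1/2$. By the weighted form of Hall's
theorem~\cite{Gale57}, an element of a random set $E$ can be chosen with
law $w$ if $w(I)\le P(E\cap I\ne\emptyset)$ for all $I$. The right side is
$1$ if $I$ contains a leaf and $1-2^{-|I|}$ otherwise. So
by~\eqref{eq:spread} every active selector can pick an eligible child with
exactly its broadcast probabilities.
\end{proof}

\section{The Full-Speed Protocol}
\label{sec:full}

Condition~\eqref{eq:spread} fails in a complete tree, and it fails whenever
learning concentrates the traffic on one selector. This section treats
arbitrary trees, shares and response sets.

\begin{assumption}[Public hierarchy]\label{asm:public}
There is a context $\kappa(x_t)\in\{1,\ldots,K\}$ that every active
selector observes and that determines all the $\kappa_v(x_t)$. The initial
weights are positive and known to all selectors. The root knows all update
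rules and initial states.
\end{assumption}

Let $\pi_t^k(\ell)$ be the product of the weights on the path to $\ell$ in
context $k$, as determined by the record before round $t$. Put
\[
\varepsilon_t=\min_{k,\ell}\pi_t^k(\ell),\qquad \Gamma=1000\,DKSL^3,
\]
and let $\eta_t$ be the largest absolute change of any weight in the update
of round $t$.

\begin{theorem}[Pathwise equivalence without feedback]\label{thm:main}
Under Assumption~\ref{asm:public}, there is a seeded traffic-only protocol
that reproduces the broadcast hierarchy at full speed whenever
\begin{equation}\label{eq:step}
\eta_t\le\varepsilon_t^2/\Gamma
\end{equation}
in every round. More generally, let $T\le\infty$ be the first round in
which~\eqref{eq:step} fails. Then the two records have the same law up to
and including round $T$.
\end{theorem}

The selectors keep a common rough estimate of $\pi_t$. The root cancels the
error in that estimate by its choice of child (Section~\ref{sec:steer}).
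Rare hidden rounds carry bits down the tree, and the root offsets their
effect in the remaining rounds (Section~\ref{sec:code}). Those bits keep
the estimate accurate (Section~\ref{sec:track}). Non-root selectors take
all their random draws from the seed, with fresh variates in each round.
The root can therefore compute $\ell_t$, and hence the weights, with no
report from below.

\subsection{Steering the leaf distribution}
\label{sec:steer}

Let $\delta>0$ satisfy $\rho:=4L\delta<1$, and let
$\lambda:\Lv\to[\rho,\infty)$ be known to all active selectors. In an
\emph{ordinary round} the seed supplies a candidate $Z$, which equals each
leaf with probability $4\delta$ and is blank with probability $1-\rho$. An
active non-root selector $v$ forwards the request towards $Z$ if
$Z\in\Lv_v$. Otherwise it picks child $c$ with probability
$\lambda(\Lv_c)/\lambda(\Lv_v)$.

\begin{lemma}[Steering]\label{lem:steer}
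Let $\mu$ be a distribution on $\Lv$, known to the root, with
$\lambda\le\mu\le\lambda+4\delta$. The root can choose its child so that
the leaf reached in an ordinary round has law $\mu$.
\end{lemma}

\begin{proof}
Put $\alpha=\mu-\lambda$. If $Z=\ell$, the root accepts with probability
$\alpha(\ell)/(4\delta)$ and forwards towards $\ell$. The request then ends
at $\ell$. If the root rejects, it picks the next of its children in a
fixed cyclic order. Let $y_i$ be the total probability that child $i$ is
picked after a rejection. Then
$y_i\le\sum_{i'}y_{i'}=\rho-\alpha(\Lv)\le\rho\le\lambda(\Lv_i)$.

If $Z$ is blank, the root picks $i$ with probability
$(\lambda(\Lv_i)-y_i)/(1-\rho)$. These numbers are nonnegative, and they
sum to one because $\lambda(\Lv)=1-\alpha(\Lv)$. The event that $i$ is
picked while $Z\notin\Lv_i$ now has probability $\lambda(\Lv_i)$. Given
this event, the leaf has law $\lambda/\lambda(\Lv_i)$ on $\Lv_i$. So $\ell$
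is reached with total probability $\alpha(\ell)+\lambda(\ell)=\mu(\ell)$.
\end{proof}

For example, let the root have a leaf child $z$ and a selector child $v$
with leaves $a,a'$. In the order $(a,a',z)$ take
$\lambda=(0.48,0.33,0.13)$, $\mu=(0.51,0.34,0.15)$ and $\delta=0.01$. The
root accepts the three candidates with probabilities $3/4$, $1/4$ and
$1/2$, and on a blank it picks $v$ with probability $79/88$. Selector $v$
then splits its traffic in the ratio $51:34$ without knowing either number.

\subsection{A zero-error code that preserves the traffic law}
\label{sec:code}

Suppose that all selectors hold the same table of positive numbers
$\widehat\pi^k(\ell)$, which need not sum to one. Define
\begin{equation}\label{eq:params}
\delta=\frac{\min_{k,\ell}\widehat\pi^k(\ell)}{5L},\qquad
m=\lceil5/\delta\rceil,\qquad \lambda^k=\widehat\pi^k-2\delta .
\end{equation}
Call the table \emph{accurate} in round $t$ if
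$\|\pi_t-\widehat\pi\|\le\delta$, where the norm is the maximum over $k$
and $\ell$. For an accurate table
\begin{equation}\label{eq:basic}
4L\delta\le\lambda^k\le\pi_t^k,\qquad \lambda^k(\Lv)\le1,\qquad
\delta\le\frac1{4L^2}\le\frac1{36}.
\end{equation}
The first chain follows from~\eqref{eq:params}, and summing it over leaves
gives the rest. In particular $\rho<1$.

Let $u$ be a non-root selector, and let $\beta$ be a bit known to all its
proper ancestors. A \emph{signal round} for $u$ works as follows, with
$\lambda=\lambda^k$ for the current context $k$. The seed supplies a fair
bit $\xi$ and two leaves $Z_1\in\Lv_u$ and $Z_0\in\Lv\setminus\Lv_u$, all
independent. Each leaf is drawn from its set in proportion to $\lambda$.
The proper ancestors of $u$ forward towards $Z_{\beta\oplus\xi}$. The leaf
set of any other selector is contained in $\Lv_u$ or disjoint from it, so
it contains at most one of $Z_0,Z_1$. That selector forwards towards this
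one.

The request ends at $Z_{\beta\oplus\xi}$. Hence $u$ recovers
$\beta=A_{u,t}\oplus\xi$, whether or not it is invoked. For either value of
$\beta$ the leaf has law
\begin{equation}\label{eq:nu}
\nu(\ell)=\frac{\lambda(\ell)}{2\lambda(\Lv_u)}\quad(\ell\in\Lv_u),\qquad
\nu(\ell)=\frac{\lambda(\ell)}{2\lambda(\Lv\setminus\Lv_u)}\quad
(\ell\notin\Lv_u).
\end{equation}
This can be far from the broadcast law. We therefore place the signal round
at a random position, and compensate in the other rounds.

\begin{definition}[Block]\label{def:block}
A \emph{block} for $(u,\beta)$ consists of $m$ consecutive rounds with a
fixed table. Number them $s=1,\ldots,m$. Write $\pi_s,\lambda_s,\nu_s$ for
the quantities above in the context of round $s$, and $\ell_s$ for its
leaf. From the record the root computes, for every $s$,
\begin{equation}\label{eq:hazard}
h_s=\frac1{R_1+\cdots+R_{s-1}+(m-s+1)},\qquad
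\mu_s=\frac{\pi_s-h_s\nu_s}{1-h_s},\qquad
R_s=\frac{\nu_s(\ell_s)}{\mu_s(\ell_s)}.
\end{equation}
The seed supplies a fresh uniform $\tau\in\{1,\ldots,m\}$. Round $\tau$ is
a signal round for $u$. Every other round $s$ is an ordinary round steered
to $\mu_s$.
\end{definition}

\begin{lemma}[Hidden bit]\label{lem:block}
Suppose that the start of the block, the table, $u$ and $\beta$ are
determined by the earlier record. Let $H_s$ be the whole record before
round $s$ of the block, together with the input of that round. On the event
that the table is accurate in rounds $1,\ldots,s$, these rounds are well
defined and
\[
P(\ell_s=\ell\mid H_s)=\pi_s(\ell)\qquad(\ell\in\Lv).
\]
If the table is accurate throughout, $u$ knows $\beta$ at the end of the
block.
\end{lemma}

\begin{proof}
\emph{Feasibility.} We show by induction that $R_s\ge1/4$, whatever leaves
occur. If this holds for the earlier rounds, then
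$h_s\le4/m\le4\delta/5$. Since $\delta\le1/4$,
\[
|\mu_s-\pi_s|=\frac{h_s}{1-h_s}\,|\pi_s-\nu_s|\le\delta .
\]
So $\mu_s$ is within $2\delta$ of the table, that is,
$\lambda_s\le\mu_s\le\lambda_s+4\delta$. It sums to one, and
Lemma~\ref{lem:steer} applies. By~\eqref{eq:basic} and~\eqref{eq:nu},
$\mu_s\le2\lambda_s$ and $\nu_s\ge\lambda_s/2$. Hence $R_s\ge1/4$.

\emph{Law.} The variates of each round, including $\xi$, are fresh. So
given $(H_i,\tau)$ the leaf $\ell_i$ has law $\nu_i$ if $\tau=i$ and law
$\mu_i$ otherwise. Both laws are functions of $H_i$ alone. The position
$\tau$ is independent of the record before the block, and the conditional
laws of inputs and responses do not involve it. By Bayes' rule
$P(\tau=j\mid H_s)$ is therefore proportional, as a function of $j$, to
\[
R_j\prod_{i<s}\mu_i(\ell_i)\quad(j<s),\qquad
\prod_{i<s}\mu_i(\ell_i)\quad(s\le j\le m).
\]
Thus $P(\tau=s\mid H_s)=h_s$, and the law of $\ell_s$ given $H_s$ is
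$h_s\nu_s+(1-h_s)\mu_s=\pi_s$.

\emph{Decoding.} Selector $u$ reads $\tau$ and $\xi$ from the seed, and
adds $\xi$ modulo two to its activity in round $\tau$.
\end{proof}

The bound $R_s\ge1/4$ is what allows a fixed deadline. No record rules out
that the signal round has already passed. So $h_s$ stays of order $1/m$
even in the last round, and the compensation stays within the range of
Lemma~\ref{lem:steer}.

\subsection{Keeping the table accurate}
\label{sec:track}

The table follows $\pi_t$ by the classical one-bit tracking method known as
delta modulation.

\begin{definition}[Full-speed protocol]\label{def:full}
Start with $\widehat\pi=\pi_1$ and repeat the following cycle.
\begin{enumerate}
\item All selectors compute~\eqref{eq:params}. With $t$ the first round of
the cycle, the root sets
$\beta(k,\ell)=\mathbf 1[\pi_t^k(\ell)\ge\widehat\pi^k(\ell)]$ for every
pair $(k,\ell)$.
\item For each pair in a fixed order, and for each non-root selector $u$ in
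breadth-first order, run a block for $(u,\beta(k,\ell))$. This takes $KLSm$
rounds.
\item Every selector adds $\delta/3$ to $\widehat\pi^k(\ell)$ if
$\beta(k,\ell)=1$, and subtracts $\delta/3$ otherwise.
\end{enumerate}
A selector whose instruction is undefined, which can happen only after
round $T$, acts arbitrarily.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that at the start $t\le T$ of each cycle all selectors hold the
same positive table, that it is a function of the record, and that
\begin{equation}\label{eq:invariant}
\|\pi_t-\widehat\pi\|\le2\delta/3 .
\end{equation}
This is true for the first cycle. Suppose it is true for a given cycle.

Let $t<T$ be a round of that cycle in which the table is accurate. Then
$\varepsilon_t\le(5L+1)\delta\le16L\delta/3$. A leaf probability is a
product of at most $D$ numbers in $[0,1]$, so~\eqref{eq:step} gives
\[
\|\pi_{t+1}-\pi_t\|\le D\eta_t\le\frac{(16/3)^2\,\delta^2}{1000\,KSL}.
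\]
By~\eqref{eq:basic}, $m\le16/(3\delta)$. Over the $KLSm$ rounds of the
cycle these bounds add up to at most $(16/3)^3\delta/1000<\delta/6$.
Induction on the round now shows that $\pi_t$ stays within $\delta/6$ of
its value at the start of the cycle, and that the table stays accurate, as
long as $t\le T$.

By Lemma~\ref{lem:block} each block completed by round $T$ delivers its
bit. The breadth-first order ensures that the ancestors of $u$ have the bit
before the block for $u$ begins. If the next cycle starts by round $T$, all
selectors have therefore made the same correction, and it is a function of
the record. By~\eqref{eq:invariant} the corrected table is within
$\delta/3$ of the value of $\pi$ at the start of the old cycle. It is thus
within $\delta/2$ of the value at the start of the new one. Its smallest
entry is at least $5L\delta-\delta/3$, so the new parameter satisfies
$\delta'\ge3\delta/4$. Hence $\delta/2\le2\delta'/3$, which proves the
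claim.

The table is therefore accurate in every round $t\le T$. The event
$\{t\le T\}$ is determined by the record before round $t$. On this event,
Lemma~\ref{lem:block} shows that $\ell_t$ has law $\pi_t^{\kappa(x_t)}$
given that record and $x_t$. This is its conditional law in the broadcast
hierarchy. Inputs and responses have the same conditional laws in both
systems, so the records stopped at $T$ have the same law.
\end{proof}

\begin{remark}[Changing environments]
Stationarity was not used. The laws of the input and the response may
depend on time and on the whole earlier record, provided the environment
does not see the seed or the coins.
\end{remark}

\subsection{Classical rules}

Linear reward-inaction, linear reward-penalty, reward-$\epsilon$-penalty,
continuous pursuit and the proportional reward-penalty rule
of~\cite{Armstrong} all satisfy
\begin{equation}\label{eq:damped}
w(t+1)\ge(1-\theta_t)\,w(t)\quad\text{coordinatewise},
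\end{equation}
where $\theta_t\in(0,1)$ bounds the step parameters used in round $t$.

\begin{corollary}[Classical rules at full speed]\label{cor:classical}
Let Assumption~\ref{asm:public} hold, and let every selector
satisfy~\eqref{eq:damped}.

\emph{(a)} If barriers or exploration keep every weight at least $\varphi$,
and $\theta_t\le\varphi^{2D}/\Gamma$, then $T=\infty$.

\emph{(b)} If $\theta_t\le1/(2D(t+t_0))$ with
$t_0\ge\Gamma/(2D\varepsilon_1^2)$, then $T=\infty$, with no floor on the
weights.

\emph{(c)} If $\theta_t=\theta$ is fixed, then on every sample path
\[
T\ge\frac{\log\bigl(\varepsilon_1^2/(\Gamma\theta)\bigr)}{-2D\log(1-\theta)}
=\frac{1+o(1)}{2D}\cdot\frac{\log(1/\theta)}{\theta}\qquad(\theta\to0).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:damped}, $w(t+1)=(1-\theta_t)w(t)+\theta_ty$ for a probability
vector $y$. So $\eta_t\le\theta_t$ and
$\varepsilon_{t+1}^2\ge(1-\theta_t)^{2D}\varepsilon_t^2$.
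(a) Here $\varepsilon_t\ge\varphi^D$.
(b) Since $(1-\theta_t)^{2D}\ge1-1/(t+t_0)$, the product telescopes to
$\varepsilon_t^2\ge\varepsilon_1^2t_0/(t+t_0-1)\ge\Gamma\theta_t$.
(c) Condition~\eqref{eq:step} holds while
$\varepsilon_1^2(1-\theta)^{2D(t-1)}\ge\Gamma\theta$.
\end{proof}

Part~(b) admits steps with $\sum_t\theta_t=\infty$ and
$\sum_t\theta_t^2<\infty$, and it allows the weights to converge to a
vertex. Part~(c) covers every horizon $C/\theta$ once $\theta$ is small. So
finite-horizon ODE approximations, such as that of~\cite{TP95}, transfer
unchanged.

\section{Limits of Traffic-Only Protocols}
\label{sec:limits}

Throughout this section the responses are fair bits, independent of each
other and of everything else.

\subsection{The step condition}

\begin{theorem}[The square is optimal]\label{thm:steplower}
Fix any tree with a non-root selector, and let
$0<\varepsilon\le1/(128L)$. There is a public hierarchy on this tree, with
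one context, in which $\varepsilon_t=\varepsilon$ and
$\eta_t\le500L^2\varepsilon^2$ for all $t$, with the following property.
Under every seeded traffic-only protocol, the record of the first
$n=\lfloor1/(8L\varepsilon)\rfloor$ rounds is at total variation distance
at least $1/3$ from the broadcast record.
\end{theorem}

\begin{proof}
Let the input be constant. Take a deepest selector $v$ and two of its
children $a,a'$, which are leaves. Choose initial weights that give
probability $\varepsilon$ to every leaf except $a$. Only $v$ will update,
and only if it is active in round~1 and $o_1=1$. In that case it moves leaf
probability $\psi=6/(n(n-1))$ from $a$ to $a'$ in each of its active rounds
up to round $n$.

Put $y=1/(8L\varepsilon)\ge16$. Then $n(n-1)\ge(y-1)(y-2)\ge0.8y^2$, so
$\psi\le480L^2\varepsilon^2$. Selector $v$ is active with probability at
least $127/128$, so its weights change by at most $500L^2\varepsilon^2$ per
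round. The total mass moved is at most $6/15$, so
$\varepsilon_t=\varepsilon$ throughout.

Let $E$ be the event that the first $n$ leaves lie in $\{a,a'\}$, and let
$F$ be the event that they all equal $a$. Define
\[
W=\bigl(F\cap\{o_1=0\}\bigr)\cup\bigl((E\setminus F)\cap\{o_1=1\}\bigr).
\]
In the broadcast hierarchy, $P(F\mid o_1=0)$ and $P(E\mid o_1=1)$ are at
least $1-nL\varepsilon\ge7/8$. Also
$P(F\mid o_1=1)\le\prod_{t\le n}(1-(t-1)\psi)\le e^{-3}$. Hence
$P(W)\ge7/8-e^{-3}/2>5/6$.

Now take any protocol. Let $G$ be the event that $v$, if invoked in each of
the first $n$ rounds, would pick $a$ every time. It depends only on the
seed and the coins of $v$, so it is independent of $o_1$. We have
$F\subseteq G$ and $E\setminus F\subseteq G^c$. Therefore
$P(W)\le P(G)/2+P(G^c)/2=1/2$.
\end{proof}

On a fixed tree with a fixed number of contexts, the largest step at which
all public hierarchies with leaf floor $\varepsilon$ can be reproduced at
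full speed is thus of order $\varepsilon^2$. Below that order the
reproduction is exact for all time. Above it, even approximate reproduction
can fail within $O(1/\varepsilon)$ rounds.

\subsection{Private contexts and the seed}

Let the root have a leaf child and a selector child $v$, and let $v$ have
two leaves, labelled $\pm1$. The root gives $v$ a fixed share
$\sigma\in(0,1)$.

\begin{theorem}[The factor two is optimal]\label{thm:speedlower}
For every $\eta\in(0,1)$ there is a rule for $v$, with steps at most $\eta$
and two contexts that the root does not observe, such that any seeded
traffic-only protocol that reproduces the hierarchy on a schedule satisfies
\begin{equation}\label{eq:speed}
t_j\ge2j-1-j\log_2(1/\sigma)-2\log_2(1/\eta)\qquad(j\ge1).
\end{equation}
\end{theorem}

\begin{proof}
The argument adapts the inner-product bound of Chor and
Goldreich~\cite{CG88}. The input is a fair bit that only $v$ reads. In
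context $0$ its weights are uniform and fixed. In context $1$ they start at
$(1\pm\eta)/2$ on the leaves $\pm1$, and each reward in that context swaps
them.

Fix $j$, put $n=j-1$, and condition throughout on $x_{t_j}=1$. Let
$X,O\in\{0,1\}^n$ list the inputs and responses of rounds $t_1,\ldots,t_n$.
Let $E$ be the event that $v$ is active in all of $t_1,\ldots,t_j$, and on
$E$ let $Y=\pm1$ be its choice in round $t_j$. Reproduction requires
\begin{equation}\label{eq:corr}
P(E)=\sigma^j,\qquad
\mathbb E\bigl[\mathbf 1_E\,Y\,(-1)^{X\cdot O}\bigr]=\eta\sigma^j .
\end{equation}

There are $d=t_j-j$ other rounds before $t_j$. Let $\omega$ collect their
inputs and responses, the seed and all coins. Given $\omega$, the vectors
$X$ and $O$ are independent and uniform, and the root's choices depend only
on $O$. For $z\in\{0,1\}^d$, let $B_z$ be the set of values of $O$ for
which $E$ holds and the activity of $v$ in the other rounds is $z$. Put
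$p_z=|B_z|/2^n$. On $\{O\in B_z\}$ the choice $Y$ is a function $f_z(X)$.
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\Bigl|\mathbb E_{X,O}\bigl[\mathbf 1_{B_z}(O)f_z(X)(-1)^{X\cdot O}\bigr]\Bigr|
\le\Bigl(\mathbb E_X\bigl(\mathbb E_O[\mathbf 1_{B_z}(O)(-1)^{X\cdot O}]\bigr)^2\Bigr)^{1/2}
=(2^{-n}p_z)^{1/2}.
\]
The sum over $z$ is at most $(2^{d-n}\sum_zp_z)^{1/2}$, and
$\sum_zp_z=P(E\mid\omega)$. Averaging over $\omega$ with Jensen's
inequality and using~\eqref{eq:corr} gives
$\eta\sigma^j\le(2^{d-n}\sigma^j)^{1/2}$. Taking logarithms
yields~\eqref{eq:speed}.
\end{proof}

So $\liminf_jt_j/j\ge\log_2(4\sigma)$, however small the step is. For
$\sigma>1/2$ this rules out full speed, while for $\sigma\le1/2$
Proposition~\ref{prop:spread} attains it on this tree. As $\sigma\to1$ the
bound tends to the factor two of Theorem~\ref{thm:echo}.

\begin{proposition}[The seed is needed]\label{prop:seed}
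On the same tree, let the input be constant and let $v$ use any
sign-separating rule from positive initial weights. No unseeded
traffic-only protocol reproduces the hierarchy at full speed.
\end{proposition}

\begin{proof}
Condition on $v$ being active in rounds 1 and 2. Without a seed this event
depends only on $o_1$ and the root's coins, and on it the two choices of
$v$ depend only on its own coins. They are therefore conditionally
independent of $o_1$. In the broadcast hierarchy, sign separation makes a
repeated choice strictly more likely after a reward than after a penalty.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Choosing a protocol}
An operator may want opacity, full speed and the absence of feedback. The
sign protocol of~\cite{Armstrong} provides the first two. The echo protocol
provides the first and third, and Theorem~\ref{thm:main} provides the last
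two. All three are available under~\eqref{eq:spread}, and
Theorem~\ref{thm:speedlower} shows that they are not available in general.
None of the new protocols reads the sign, so noise in it has no effect on
them.

\subsection{Open problems}
The dependence of the critical step on the tree is open. The coefficient
of $\varepsilon^2$ lies between $1/\Gamma$ and $500L^2$. It is also open
whether a floor on the root's shares alone is enough for exact
reproduction, and whether opacity and full speed can be combined in
complete trees when all shares are small. A particular rule may tolerate
larger steps than the worst case of Theorem~\ref{thm:steplower}.

\subsection{Scope}
The selectors share a round counter and requests are not lost. The root
learns each response before the next round. Reproduction concerns inputs,
paths, responses and weights. An observer who also holds the seed can tell
the two systems apart.

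\section{Conclusion}
\label{sec:conclusion}

Exact equivalence with the broadcast hierarchy needs neither a feedback bit
nor a sign-separating rule. For binary responses, traffic alone gives it at
half speed for every rule. In a public hierarchy with a shared seed it
gives it at full speed, as long as the step is at most a constant times the
square of the smallest leaf probability. Both the factor two and the square
are optimal.

\begin{thebibliography}{99}
\bibitem{TR81} M.~A.~L. Thathachar and K.~R. Ramakrishnan. A hierarchical
system of learning automata. \emph{IEEE Trans. Syst. Man Cybern.},
11(3):236--241, 1981.

\bibitem{Armstrong} J.~Armstrong. Hierarchical learning automata without a
shared reinforcement signal: Recovering the environment response from
action-probability changes. arXiv:2605.00921, version of 13 October 2026.

\bibitem{TP95} M.~A.~L. Thathachar and V.~V. Phansalkar. Convergence of
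teams and hierarchies of learning automata in connectionist systems.
\emph{IEEE Trans. Syst. Man Cybern.}, 25(11):1459--1469, 1995.

\bibitem{Yazidi20} A.~Yazidi, X.~Zhang, L.~Jiao and B.~J. Oommen. The
hierarchical continuous pursuit learning automation: A novel scheme for
environments with large numbers of actions. \emph{IEEE Trans. Neural Netw.
Learn. Syst.}, 31(2):512--526, 2020.

\bibitem{Hou24} I-H. Hou. Distributed no-regret learning for multi-stage
systems with end-to-end bandit feedback. arXiv:2404.04509, 2024.

\bibitem{GHN06} O.~Gossner, P.~Hern\'andez and A.~Neyman. Optimal use of
communication resources. \emph{Econometrica}, 74(6):1603--1636, 2006.

\bibitem{CuffZhao} P.~Cuff and L.~Zhao. Coordination using implicit
communication. arXiv:1108.3652, 2011.

\bibitem{BP19} E.~Boursier and V.~Perchet. SIC-MMAB: Synchronisation
involves communication in multiplayer multi-armed bandits. In
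\emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{Robbins52} H.~Robbins. Some aspects of the sequential design of
experiments. \emph{Bull. Amer. Math. Soc.}, 58:527--535, 1952.

\bibitem{WangMoulin} Y.~Wang and P.~Moulin. Perfectly secure steganography:
Capacity, error exponents, and code constructions. arXiv:cs/0702161, 2007.

\bibitem{deWitt23} C.~Schroeder de Witt, S.~Sokota, J.~Z. Kolter,
J.~Foerster and M.~Strohmeier. Perfectly secure steganography using minimum
entropy coupling. In \emph{Proc. ICLR}, 2023.

\bibitem{HLvA02} N.~J. Hopper, J.~Langford and L.~von Ahn. Provably secure
steganography. In \emph{Proc. CRYPTO}, 2002.

\bibitem{ChenGunduz} G.~Chen and D.~G\"und\"uz. Embedding information in
policy randomness: Distribution-preserving implicit communication in MDPs.
arXiv:2610.15976, 2026.

\bibitem{Harsha10} P.~Harsha, R.~Jain, D.~McAllester and J.~Radhakrishnan.
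The communication complexity of correlation. \emph{IEEE Trans. Inf.
Theory}, 56(1):438--449, 2010.

\bibitem{KobusGunduz} S.~Kobus and D.~G\"und\"uz. Remote action generation:
Remote control with minimal communication. arXiv:2605.01833, 2026.

\bibitem{Gale57} D.~Gale. A theorem on flows in networks. \emph{Pacific J.
Math.}, 7:1073--1082, 1957.

\bibitem{CG88} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak
randomness and probabilistic communication complexity. \emph{SIAM J.
Comput.}, 17(2):230--261, 1988.
\end{thebibliography}
\end{document}
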